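\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{restated}[1]{\begin{trivlist}\item[\hspace{\labelsep}{\bf #1.}]\em}{\end{trivlist}}

\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\ensuremath{\mathit{OPT}}}
\newcommand{\MDS}{\ensuremath{\mathit{MDS}}}
\newcommand{\kMDS}{\ensuremath{k\text{-}\mathit{MDS}}}
\newcommand{\F}{\mathbb F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{Near-Tight CONGEST Bounds for Parameterized and Classical\\ Dominating Set Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor of $n^{o(1)}$, how many rounds a randomized CONGEST algorithm needs to approximate unweighted Minimum Dominating Set (\MDS) within any fixed non-integer ratio $\alpha>1$. The answer is $n^{e(\alpha)}$, where
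\[
e(\alpha)=1+\frac1{2^{\lfloor\alpha\rfloor}-1}.
\]
This is $n^2$ for ratios below $2$, $n^{4/3}$ for ratios between $2$ and $3$, $n^{8/7}$ for ratios between $3$ and $4$, and so on. The lower bounds are unconditional. The algorithms use unbounded local computation, as the model permits.

Both directions come from the parameterized problem, which asks for a dominating set of size at most $\alpha k$ whenever one of size $k$ exists. For every fixed $\alpha\ge1$, integer or not, we solve it in $\widetilde O(k^2n^{e(\alpha)})$ rounds, and we show that $n^{e(\alpha)-O(1/k)}$ rounds are necessary for every sufficiently large constant $k$. Finally, we show that the best ratio achievable for \MDS{} in $n\,\mathrm{polylog}\,n$ rounds is $\Theta(\log\log n)$. This answers the dominating set part of a question of Censor-Hillel.
\end{abstract}

\section{Introduction}
A dominating set of a graph is a set of vertices that contains each vertex or one of its neighbors. We study how the time that a network needs to find a small dominating set of itself depends on the approximation ratio. We consider both the classical problem, \MDS, and its parameterized variant, \kMDS, in which the vertices are given a target size $k$.

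\subsection{Motivation}
Ben-Basat, Kawarabayashi and Schwartzman~\cite{BKS} asked whether hard distributed problems become easy when their solutions are small. In the LOCAL model, where messages are unbounded, they solved \kMDS{} and several other problems in $O(k)$ rounds. In the CONGEST model, where messages have $O(\log n)$ bits, they treated vertex cover and matching. For these two they obtained $O(k^2)$-round algorithms and a tradeoff between time and approximation, from which they derived new algorithms for the classical problems. The CONGEST complexity of \kMDS, exact or approximate, was left open.

Classical \MDS{} has a similar gap. A logarithmic ratio takes polylogarithmic time~\cite{JRS,KMW}, whereas an exact solution takes $\widetilde\Theta(n^2)$ rounds~\cite{BCD}. (The tilde hides polylogarithmic factors in $n$.) Little was known between these extremes. Bachrach et al.~\cite{BCD} asked about intermediate ratios and showed that the standard two-party method cannot prove hardness for any ratio above $2$. Recently, Censor-Hillel~\cite{Cen} gave a near-linear $(1+\eps)$-approximation for vertex cover. She asked for the best ratio that can be achieved in near-linear time for dominating set and for independent set.

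\subsection{Our results}
We show that the exponent of the round complexity is a step function of the ratio. It equals $e(\alpha)=1+1/(2^{\lfloor\alpha\rfloor}-1)$ at every non-integer $\alpha>1$. All graphs in this paper are unweighted and all algorithms may be randomized. Table~\ref{tbl} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Ratio} & \textbf{Upper Bound} & \textbf{Lower Bound}\\\hline\hline
$1<\alpha<2$ & $O(n^2)$ (trivial) & $n^{2-o(1)}$\\\hline
$2<\alpha<3$ & $\widetilde O(n^{4/3})$ & $n^{4/3-o(1)}$\\\hline
$L<\alpha<L+1$ & $\widetilde O\big(n^{1+1/(2^L-1)}\big)$ & $n^{1+1/(2^L-1)-o(1)}$\\\hline
$\frac14\log\log n$ & & $n\cdot2^{\Omega(\log^{3/4}n)}$\\\hline
$\log\log n+3$ & $\widetilde O(n)$ & \\\hline
\end{tabular}
\caption{Randomized CONGEST round complexity of approximating unweighted \MDS. The ratio $\alpha$ and the integer $L$ are constants.}
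\label{tbl}
\end{table}

\subsubsection{Lower bounds}
To our knowledge, no superlinear lower bound was known for \MDS{} at any constant ratio above $1$. We prove one at every constant ratio.

\begin{restated}{Theorem~\ref{thm:lb}}
For every fixed $\alpha\ge1$, an $\alpha$-approximation of \MDS{} requires $n^{e(\alpha)}/2^{O(\log^{2/3}n)}$ CONGEST rounds, even in networks of constant diameter. A $(\frac14\log\log n)$-approximation requires $n\cdot2^{\Omega(\log^{3/4}n)}$ rounds.
\end{restated}

In contrast to vertex cover and matching, a small solution hardly helps.

\begin{restated}{Theorem~\ref{thm:lbparam}}
For every fixed $\alpha\ge1$ and every $k\ge k_0(\alpha)$, an $\alpha$-approximation of \kMDS{} requires $\lfloor n^{e(\alpha)-O(1/k)}/2^{O(k^2)}\rfloor$ CONGEST rounds. The hidden constants depend only on $\alpha$.
\end{restated}

To rule out ratios below $L+1$, we build a network with $L$ nested bottlenecks of very different widths. Each bottleneck carries multiparty set disjointness instances. When all the instances are disjoint, each bottleneck forces almost one more copy of a solution into the dominating set. For a parameter $T\approx n^{1/(2^L-1)}$, bottleneck $i\in\{0,\dots,L-1\}$ has about $T^{2^i-1}$ edges and its instances have about $nT^{2^i}$ bits. The quotient is $nT$ at every level.

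There is one complication. To keep the network small, the intersection points at all levels must share a coordinate, so the levels are correlated. We therefore prove a communication lower bound with a separate budget for each bottleneck.

\subsubsection{Upper bounds}
Our algorithm attains the same exponent.

\begin{restated}{Theorem~\ref{thm:ub}}
For integers $1\le L\le\log n$ and $1\le k\le n$, and for $\eps\in(0,1]$, a $(1+\eps)L$-approximation of \kMDS{} can be computed in $O\big(L\eps^{-2}\,n\,(n/k)^{1/(2^L-1)}\log^5n\big)$ CONGEST rounds. For fixed $\alpha\ge1$, an $\alpha$-approximation of \kMDS{} can be computed in $O(k^2n^{e(\alpha)}\log^5n)$ rounds.
\end{restated}

The algorithm has $L$ phases, each of which selects about $k$ vertices. A phase samples a $1/c$ fraction of the undominated vertices. It also divides the network into groups that can communicate internally with bandwidth about $c$, and it solves the sampled problem separately in each group. Sampling and division each leave about $kc$ vertices undominated, and each saves a factor of $c$ in time. The losses add while the savings multiply. As a result, $\widetilde O(nT)$ rounds reduce the number of undominated vertices from $k\mu$ to about $k\sqrt{\mu/T}$.

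\paragraph{Applications to non-parameterized algorithms}
For fixed $\eps$, the first bound of Theorem~\ref{thm:ub} does not grow with $k$. Searching over $k$ therefore gives the following.

\begin{restated}{Theorem~\ref{thm:main}}
For every fixed non-integer $\alpha>1$, the randomized CONGEST complexity of $\alpha$-approximating \MDS{} is $n^{e(\alpha)\pm o(1)}$. A ratio of $\log\log n+3$ is achievable in $O(n\log^7n)$ rounds, whereas a ratio of $\frac14\log\log n$ is not achievable in $n\,\mathrm{polylog}\,n$ rounds.
\end{restated}

For an integer ratio $\alpha\ge2$, we attain the exponent $e(\alpha)$ when the optimum has size $n^{o(1)}$ (Corollary~\ref{cor:opt}). For larger optima, our bounds at these isolated ratios only place the exponent between $e(\alpha)$ and $e(\alpha-1)$.

\subsection{Related work}
\paragraph{Distributed domination}
Deterministic CONGEST algorithms with a logarithmic ratio appear in~\cite{DKM}. In the LOCAL model, a $(1+\eps)$-approximation takes $\mathrm{poly}(\eps^{-1}\log n)$ rounds~\cite{GKM}. The exact lower bound of~\cite{BCD} uses solutions of size $\Theta(\log n)$. That paper also proves near-linear bounds for approximating weighted distance-$2$ domination, and for weighted \MDS{} under restrictions on the algorithm. It uses error-correcting codes to create gaps for independent set. Efron, Grossman and Khoury~\cite{EGK} widened those gaps through multiparty promise disjointness. We use both ideas.

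\paragraph{Distributed parameterized algorithms}
Siebertz and Vigny~\cite{SV} developed the setting of~\cite{BKS} into a complexity theory. In their terminology, Theorem~\ref{thm:lbparam} implies that dominating set is not in CONGEST-FPT, even with any constant approximation ratio. In the congested clique, exact \kMDS{} for constant $k$ takes $O(n^{1-1/k})$ rounds~\cite{KS}.

\paragraph{Sources of the techniques}
Covering a sample of the elements is a standard tool for streaming set cover~\cite{DIMV,HIMV}. With $n$ sets and $n$ elements it gives ratio about $L$ in space about $n^{1+1/L}$, which is essentially optimal for streaming~\cite{Ass}. We obtain a smaller exponent by also using the bandwidth of the network. Random partitions into subgraphs that broadcast in parallel were used for highly connected networks in~\cite{CGK,CCD}. Our networks need not be highly connected, and we bound the resulting loss with the sampling argument of Karger, Klein and Tarjan~\cite{KKT}. Our graph construction is in the tradition of set cover reductions that decode short lists~\cite{LY,KLM}. Our communication bound extends the information-theoretic proof for disjointness of Bar-Yossef et al.~\cite{BJKS} to nested cuts.

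\section{Preliminaries}
The network is a connected simple graph $G=(V,E)$ with $n$ vertices and distinct $O(\log n)$-bit identifiers. The vertices know $n$, which we assume exceeds a suitable absolute constant. In each synchronous round, a vertex may send $O(\log n)$ bits to each neighbor. Local computation is free. At termination, every vertex must know whether it is in the output. We write $N[v]$ and $N[A]$ for closed neighborhoods and $\OPT$ for the minimum size of a dominating set. The symbol $\log$ denotes the binary logarithm.

\begin{definition}
An \emph{$\alpha$-approximation algorithm for \kMDS} either outputs a dominating set of size at most $\alpha k$ or has all vertices reject. It may reject only if $\OPT>k$.
\end{definition}

Our lower bounds apply to algorithms that are correct with probability $2/3$, even with shared randomness and initial knowledge of the neighbors' identifiers. Our algorithms use private randomness and are correct with probability at least $1-1/n$.

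We use standard tree primitives~\cite{Pel}. In $O(n)$ rounds, each component of a subgraph can elect a leader, build a spanning tree, number its vertices and compute a sum. By pipelining, it can deliver any $j$ messages to all its vertices in $O(n+j)$ rounds.

We also use two facts about mutual information. First, if $c_1,\dots,c_t$ are independent given $\Omega$, then $\sum_jI(M;c_j\mid\Omega)\le H(M)$. Second, if $c$ is a uniform bit, then by Pinsker's inequality the laws of a random variable $M$ given $c=0$ and given $c=1$ have total variation distance at most $\sqrt{2I(M;c)}$.

\section{Lower Bounds}
All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:gap}
There is a constant $C$ with the following property. For every integer $L\ge1$ and every $\eps\in(0,1]$ there is a positive integer $k_1(L,\eps)$ such that the following holds for all integers $d\ge1$. Let $k=k_1d$ and $D=(2^L-1)d$. Suppose that after $R$ CONGEST rounds the vertices can distinguish $\OPT\le k$ from $\OPT>(L+1-\eps)k$, with probability $2/3$, in $n$-vertex networks of diameter $O(L)$. Then
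\[
R+1\ \ge\ n^{1+1/(2^L-1)}\cdot2^{-(2L/\eps)^C\left(D^2+(\log n)/D\right)}.
\]
\end{theorem}

\subsection{Basic construction}
Set
\[
\beta=\Big\lfloor\frac{(L+1)(L+2)}{\eps}\Big\rfloor+1,\quad
\lambda=2(L+1)\beta,\quad b=L\lambda\beta,\quad m=\lambda^2D,\quad k=b^Lm(\beta+L).
\]
Thus $k/d$ is an integer that depends only on $L$ and $\eps$. Let $q\ge k$ be a power of two with $q^{D+L}\le n$, to be fixed later, and let $T=q^d$.

Let $\cX$ be the space of univariate polynomials over $\F_q$ of degree less than $D$. For $0\le i<L$, let $\cY_i\subseteq\cX$ consist of those of degree less than $2^id$. Then
\[
|\cX|=T^{2^L-1},\qquad |\cY_i|=T^{2^i},\qquad \prod_{g<i}|\cY_g|=T^{2^i-1}.
\]
A \emph{key} is a tuple $z=(x,y_0,\dots,y_{L-1})\in\cX\times\cY_0\times\dots\times\cY_{L-1}$.

\paragraph{Inputs}
Take a complete $b$-ary tree whose root has depth $0$ and whose leaves have depth $L$. We speak of \emph{nodes} of this tree and \emph{vertices} of the network. An input gives each node $v$ at depth $i+1$ a set $X_v\subseteq\cX\times\cY_i$. The input is \emph{disjoint} if the sets of any two siblings are disjoint. It is \emph{planted} if there is a key with $(x,y_i)\in X_v$ for every $i<L$ and every $v$ at depth $i+1$. For a leaf $\ell$, let $\ell_0,\dots,\ell_L=\ell$ be the path from the root to $\ell$.

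\paragraph{Choice vertices}
Each leaf has $\beta m$ \emph{slots}, and each node at depth $i<L$ has $mb^{L-i}$ slots. There are $k$ slots in total. Label the slots of each node by distinct elements of $\F_q$, and write $x(a)$ for the value of $x$ at the label of slot $a$. A slot $a$ has an alphabet $W_a$, and a key $z$ determines a symbol $\pi_a(z)\in W_a$:
\[
\begin{array}{lll}
W_a=\cX\times\F_q^L, & \pi_a(z)=(x,y_0(a),\dots,y_{L-1}(a)) & \text{for a slot of a leaf},\\[2pt]
W_a=\F_q^2, & \pi_a(z)=(x(a),y_i(a)) & \text{for a slot at depth } i<L.
\end{array}
\]
The maps $\pi_a$ are linear over $\F_2$, and $|W_a|\le q^{D+L}\le n$.

The network has a \emph{choice vertex} $(a,\sigma)$ for every slot $a$ and every $\sigma\in W_a$. The choice vertices of each node form a clique. One fixed edge joins the clique of each non-root node to that of its parent.

\begin{lemma}\label{lem:list}
Fix $m$ slots of one node and, for each of them, a list $S_a\subseteq W_a$ of size at most $j\le\lambda$. If the node is a leaf, at most $j$ keys have their symbols in all $m$ lists. If it has depth $i<L$, at most $j$ pairs $(x,y_i)$ do.
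\end{lemma}
\begin{proof}
Two distinct keys (respectively, pairs) have equal symbols in fewer than $D$ slots of the node. Given $j+1$ of them, fewer than $\binom{j+1}2D\le m$ slots therefore show any coincidence. In some slot they have $j+1$ distinct symbols, which do not fit in its list.
\end{proof}

\paragraph{Checks}
We next hash symbols to short strings in a way that still reveals whether they come from a common key. A \emph{frame} of a leaf $\ell$ at level $i\in\{0,\dots,L\}$ is a set $H$ of slots. It consists of a set $H^0$ of $m$ slots of $\ell$ and, if $i<L$, of $m$ slots of $\ell_i$.

Let $r=\lceil2m\log\lambda\rceil+2$. A \emph{check} for $H$ is a tuple $\varphi$ of $\F_2$-linear maps $\varphi_a:W_a\to\F_2^r$, $a\in H$, such that
\[
\sum_{a\in H}\varphi_a(\pi_a(z))=0\qquad\text{for every key }z.
\]
It is \emph{faithful} to lists $(S_a)_{a\in H}$ if both of the following hold:
\begin{itemize}
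\item every $(\sigma_a)\in\prod_{a\in H}S_a$ with $\sum_a\varphi_a(\sigma_a)=0$ equals $(\pi_a(z))_{a\in H}$ for some key $z$;
\item $\varphi_a$ is injective on $S_a$ for every $a\in H^0$.
\end{itemize}

\begin{lemma}\label{lem:check}
Every frame $H$ has a family $\mathcal F_H$ of $O(m\lambda\log n)$ checks such that, for any lists of size at most $\lambda$, some check in $\mathcal F_H$ is faithful to them.
\end{lemma}
\begin{proof}
Let $W=\prod_{a\in H}W_a$ and let $W'$ be the subspace of tuples that come from keys. Choose a uniformly random linear map $W\to\F_2^r$ that vanishes on $W'$, and let $\varphi_a$ be its restriction to the factor $W_a$. This is a check, and it maps any given vector outside $W'$ to zero with probability $2^{-r}$.

Fix the lists. The check is faithful if it is nonzero on two kinds of vectors. The first kind are the at most $\lambda^{2m}$ tuples in $\prod_aS_a\setminus W'$. The second kind are the at most $m\lambda^2\le\lambda^{2m}$ vectors that are a difference of two distinct listed symbols in one slot of $H^0$ and zero elsewhere. These also lie outside $W'$, because a key with $m-1\ge D$ zero symbols in a leaf is zero. So the check is faithful with probability at least $1/2$.

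There are at most $(n+1)^{2m\lambda}$ choices of lists. By a union bound, a family of more than $2m\lambda\log(n+1)$ independent checks serves all of them with positive probability.
\end{proof}

\paragraph{Test vertices}
A \emph{test} of a leaf $\ell$ at level $i\in\{0,\dots,L\}$ consists of:
\begin{itemize}
\item a frame $H$ of $\ell$ at level $i$, and a check $\varphi\in\mathcal F_H$;
\item a set $\Lambda_a\subseteq\F_2^r$ of size at most $\lambda$ for each $a\in H$;
\item for each $g<i$, a \emph{pattern} $\theta^g\in(\F_2^r)^{H^0}$ and a \emph{guess} $\hat y_g\in\cY_g$.
\end{itemize}
The test is \emph{admissible} if every tuple in $\prod_{a\in H}\Lambda_a$ whose entries sum to zero agrees on $H^0$ with one of the patterns. A choice vertex $(a,\sigma)$ \emph{hits} the test if $a\in H$ and at least one of the following holds:
\begin{enumerate}
\item[(H1)] $\varphi_a(\sigma)\notin\Lambda_a$.
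\item[(H2)] $a\in H^0$, $\sigma=(x,\sigma_0,\dots,\sigma_{L-1})$, and some $g<i$ satisfies
\[
\varphi_a(\sigma)=\theta^g_a\quad\text{and}\quad\big(\sigma_g\ne\hat y_g(a)\ \text{ or }\ (x,\hat y_g)\in X_{\ell_{g+1}}\big).
\]
\end{enumerate}
For each admissible test, add $(L+1)k$ \emph{test vertices}, each adjacent to exactly the choice vertices that hit the test. We regard them as vertices of the leaf $\ell$. Finally, add padding vertices to the clique of one leaf until the network has $n$ vertices. Our choice of $q$ will leave room for this.

The vertex set and the identifiers do not depend on the input. Two further properties are immediate from the construction.
\begin{enumerate}
\item[(P1)] Every edge lies within one node or joins a node to one of its ancestors.
\item[(P2)] Only edges within a leaf $\ell$ depend on the input, and they depend only on $X_{\ell_1},\dots,X_{\ell_L}$.
\end{enumerate}

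\subsection{The gap}
\begin{lemma}\label{lem:yes}
For every input, the network is connected and has diameter $O(L)$. For a planted input, $\OPT\le k$.
\end{lemma}
\begin{proof}
For a key $z$, let $S(z)$ consist of the $k$ vertices $(a,\pi_a(z))$. This set dominates all the cliques. Consider an admissible test, and suppose that no vertex of $S(z)$ hits it by (H1). Then the tuple $(\varphi_a(\pi_a(z)))_{a\in H}$ lies in $\prod_a\Lambda_a$ and sums to zero. Hence it agrees on $H^0$ with some pattern $\theta^g$. If $y_g\ne\hat y_g$, these two polynomials differ at some $a\in H^0$, and $(a,\pi_a(z))$ hits the test by (H2). If $y_g=\hat y_g$ and $z$ is a planted key, then $(x,\hat y_g)\in X_{\ell_{g+1}}$ and (H2) applies again. So $S(z)$ is dominating when $z$ is planted.

For an arbitrary input, apply the same argument to a key that differs from all guesses of the test. It shows that every test vertex has a neighbor among the choice vertices. The cliques are joined along a tree of depth $L$, which gives the diameter bound.
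\end{proof}

\begin{lemma}\label{lem:no}
For a disjoint input, $\OPT>(L+1-\eps)k$.
\end{lemma}
\begin{proof}
Let $S$ be a dominating set. We may assume that $|S|<(L+1)k$. Each admissible test then has a test vertex outside $S$, so it is hit by a vertex of $S$. Let $S_a=\{\sigma:(a,\sigma)\in S\}$.

Call a leaf \emph{light} if it has $m$ slots with $|S_a|\le L$. Call an internal node \emph{light} if it has $m$ slots with $|S_a|\le\lambda$. Fix $m$ such slots in each light node. The \emph{candidates} of a light node are the keys (for a leaf) or the pairs (for an internal node) whose symbols lie in all $m$ lists. By Lemma~\ref{lem:list}, a light leaf has at most $L$ candidates and a light internal node has at most $\lambda$. Call a child $w$ of a light node \emph{lucky} if $X_w$ contains a candidate of its parent. Since the input is disjoint, a node has at most $\lambda$ lucky children.

We claim that every root-to-leaf path contains a node that is lucky or not light. Suppose that $\ell_0,\dots,\ell_L$ are all light and none is lucky. We construct distinct candidates $z^0,\dots,z^L$ of $\ell$, which is a contradiction. Writing $z^g=(x^g,y^g_0,\dots,y^g_{L-1})$, we maintain that
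\begin{equation}\label{eq:inv}
(x^g,y^g_g)\notin X_{\ell_{g+1}}\qquad\text{for }g<L.
\end{equation}

Let $0\le i\le L$, and suppose that $z^g$ has been constructed for all $g<i$. Let $H$ be the level-$i$ frame formed by the fixed slots of $\ell$ and, if $i<L$, of $\ell_i$. Take $\varphi\in\mathcal F_H$ faithful to $(S_a)_{a\in H}$. Define a test by
\[
\Lambda_a=\varphi_a(S_a),\qquad\theta^g_a=\varphi_a(\pi_a(z^g)),\qquad\hat y_g=y^g_g .
\]
No $(a,\sigma)\in S$ hits this test. Indeed, (H1) fails by the choice of $\Lambda_a$. If $a\in H^0$ and $\varphi_a(\sigma)=\theta^g_a$, then $\sigma=\pi_a(z^g)$ by injectivity, so (H2) fails by~\eqref{eq:inv}.

The test is therefore not admissible. That is, some zero-sum tuple in $\prod_a\Lambda_a$ differs on $H^0$ from every pattern. Lift it to a tuple in $\prod_aS_a$. By faithfulness, the lift comes from a key, which we call $z^i$. This key is a candidate of $\ell$ and differs from every $z^g$ with $g<i$. If $i<L$, then $(x^i,y^i_i)$ is a candidate of $\ell_i$. As $\ell_{i+1}$ is not lucky, \eqref{eq:inv} holds for $g=i$. This proves the claim.

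Now distribute the cost of each choice vertex of $S$ evenly among the leaves in the subtree of its node. A leaf that is not light receives at least $(L+1)(\beta-1)m$ from its own slots. A node at depth $i<L$ that is not light contains at least $\lambda(mb^{L-i}-m)\ge\lambda mb^{L-i}/2$ vertices of $S$. It thus gives at least $(L+1)\beta m$ to each leaf below it. The fraction of leaves whose path contains a lucky node is at most $L\lambda/b=1/\beta$. By the claim,
\[
|S|\ge b^L\Big(1-\frac1\beta\Big)(L+1)(\beta-1)m
=(L+1)k\Big(1-\frac1\beta\Big)\frac{\beta-1}{\beta+L}
\ge(L+1)k\Big(1-\frac{L+2}\beta\Big).
\]
By the choice of $\beta$, this exceeds $(L+1-\eps)k$.
\end{proof}

\subsection{Disjointness across nested cuts}
For $0\le i<L$, let $M_i$ be the record of all messages on edges that have an endpoint in a node of depth at most $i$. Note that $M_i$ is part of $M_{i+1}$.

\begin{lemma}\label{lem:info}
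Suppose that an algorithm distinguishes disjoint inputs from planted inputs with probability $2/3$, and that its answer appears in $M_0$. Suppose also that each $M_i$ can be encoded with $C_i$ bits. Then for some $i<L$,
\[
C_i\ge\frac{|\cX||\cY_i|}{162\,(2b^2)^{2L}}.
\]
\end{lemma}
\begin{proof}
Let $\iota=\max_iC_i/(|\cX||\cY_i|)$ and $\eta=(2b)^L\sqrt{2\iota}$.

\emph{The distributions.}
A \emph{position} is a pair $(v,p)$, where $v$ is a node at depth $i<L$ and $p\in\cX\times\cY_i$. Independently for each position, choose a uniformly random child of $v$ as its \emph{owner} and toss a fair \emph{coin}. Put $p$ in the owner's set if the coin is $1$. This produces a disjoint input.

Independently, choose a uniformly random key $z$. The position $(v,(x,y_i))$ is the \emph{special} position of $v$. Say that a node $w$ at depth $i+1$ is \emph{marked} if $(x,y_i)\in X_w$. To \emph{mark} $w$ is to insert this pair into $X_w$. For a node $v$, define three experiments:
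\begin{itemize}
\item $\cA_v$: condition on all non-root nodes on the path to $v$, including $v$, being marked.
\item $\cA_v^0$, for internal $v$: in $\cA_v$, also condition on the special coin of $v$ being $0$.
\item $\cB_v$: sample from $\cA_v$ and then mark all proper descendants of $v$.
\end{itemize}

The \emph{side information} at level $i$ consists of $z$, all random bits of the algorithm, the owners of all non-special positions, and the sets of all nodes at depth at most $i$. The \emph{view} at level $i$ is this side information together with $M_i$. Let $\mathrm{dist}_i$ denote the total variation distance between the level-$i$ views in two experiments. Since a view determines the views at smaller levels, $\mathrm{dist}_i$ is nondecreasing in $i$.

For $i<L$, let $\delta_i$ be the maximum of $\mathrm{dist}_i(\cA_v,\cB_v)$ over the nodes $v$ at depth $i$. Put $\delta_L=0$, noting that $\cA_v=\cB_v$ for a leaf. At the root, $\cA_v$ always gives a disjoint input and $\cB_v$ always gives a planted one. Hence $\delta_0\ge1/3$. We now fix $v$ at depth $i<L$ and bound $\delta_i$ in terms of $\delta_{i+1}$.

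\emph{Step 1: marking one child.}
We show that every child $w$ of $v$ satisfies
\begin{equation}\label{eq:one}
\mathrm{dist}_i(\cA_v^0,\cA_w)\le\eta.
\end{equation}
Work in the unconditioned experiment. Let $\Omega$ consist of the algorithm's random bits, all owners, and the coins of all nodes other than $v$. The coins $c_p$ of $v$ are independent given $\Omega$, so $\sum_pI(M_i;c_p\mid\Omega)\le C_i$. Let $c^*$ be the special coin of $v$. The key is independent of the input and of the execution, and $(x,y_i)$ is uniform. Also, $c^*$ is independent of $(\Omega,z)$. Therefore
\[
I(M_i,\Omega,z;c^*)=I(M_i;c^*\mid\Omega,z)\le\iota .
\]
So the laws of $(M_i,\Omega,z)$ given $c^*=0$ and given $c^*=1$ are at distance at most $\sqrt{2\iota}$.

Consider the event that all non-root nodes on the path to $v$ are marked and that $w$ owns the special position of $v$. It is determined by $(\Omega,z)$, and under both laws it has probability $(2b)^{-i}/b\ge(2b)^{-L}$. After conditioning on it, the distance is therefore at most $\eta$. The level-$i$ view is a function of $(M_i,\Omega,z)$. With $c^*=1$ it is now distributed as in $\cA_w$. With $c^*=0$ it is distributed as in $\cA_v^0$, because the owner of the special position of $v$ then affects neither the input nor the view. This proves~\eqref{eq:one}.

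\emph{Step 2: combining the children.}
We show that
\begin{equation}\label{eq:all}
\mathrm{dist}_i(\cA_v^0,\cB_v)\le\sum_{w\text{ child of }v}\mathrm{dist}_i(\cA_v^0,\cB_w).
\end{equation}
Let $s$ be a $0/1$ vector indexed by the children of $v$. Sample from $\cA_v^0$ and mark the whole subtree of each child $w$ with $s_w=1$, including $w$. Let $P_s$ be the law of the resulting level-$i$ view. The zero vector gives the law under $\cA_v^0$, the all-ones vector gives the law under $\cB_v$, and the indicator of $w$ gives the law under $\cB_w$.

The law of the side information does not depend on $s$. Fix the side information. The inputs in the subtrees of the different children of $v$, and the input in the rest of the tree, are then mutually independent. The law of the input in the subtree of $w$ depends on $s$ only through $s_w$.

By (P1), the subtrees rooted at depth $i+1$ communicate with the outside only over edges recorded in $M_i$. By induction on rounds, $M_i$ equals a given record exactly when each of these subtrees, and the part of the network at depth at most $i$, sends the recorded messages upon receiving the recorded messages. By (P2), the condition for a subtree depends only on its own sets and on the side information. Hence, for every view $\omega$,
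\[
P_s(\omega)=f(\omega)\prod_wf_w^{s_w}(\omega)
\]
for nonnegative functions $f,f_w^0,f_w^1$ that do not depend on $s$. On the support of $P_{\mathbf 0}$, let $\rho_w=f_w^1/f_w^0$. We have
\[
\Big(1-\prod_w\rho_w\Big)_+\le1-\prod_w\min\{\rho_w,1\}\le\sum_w(1-\rho_w)_+ .
\]
Taking expectations under $P_{\mathbf0}$ gives~\eqref{eq:all}.

\emph{Step 3: the recursion.}
The experiment $\cA_v$ is a mixture of $\cA_v^0$ and the experiments $\cA_w$ for the children $w$. So~\eqref{eq:one} gives $\mathrm{dist}_i(\cA_v,\cA_v^0)\le\eta$. It also gives $\mathrm{dist}_i(\cA_v^0,\cB_w)\le\eta+\delta_{i+1}$. With~\eqref{eq:all} we obtain
\[
\delta_i\le\eta+b(\eta+\delta_{i+1}).
\]
Thus $1/3\le\delta_0\le3b^L\eta=3(2b^2)^L\sqrt{2\iota}$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\kappa=2L/\eps\ge2$. Call a quantity \emph{small} if it is at most $2^{\kappa^{O(1)}(D^2+(\log n)/D)}$. A product of $\kappa^{O(1)}$ small quantities is small. Both $n^{1/D}$ and $\log n$ are small, the latter because $D^2+(\log n)/D\ge\log^{2/3}n$. Moreover, $\beta$, $\lambda$ and $b$ are at most $\kappa^{O(1)}$, while $m$, $r$ and $\log k$ are at most $\kappa^{O(1)}D$.

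We count the tests at level $i$. There are at most $k^{2m}$ frames and $O(m\lambda\log n)$ checks per frame. There are at most $(2^r+1)^{2m\lambda}$ choices of the sets $\Lambda_a$ and at most $2^{rmL}$ choices of patterns. These bounds are small and do not depend on $q$. The guesses can be chosen in $T^{2^i-1}$ ways. So there are at most $KT^{2^i-1}$ test vertices at level $i$, where $K$ is small and does not depend on $q$. Before padding, the network has at most $K'q^{D+L}$ vertices, where $K'=k+(L+1)K$.

If no power of two $q\ge k$ satisfies $K'q^{D+L}\le n$, then $n<K'(2k)^{D+L}$ is small and the claimed bound is trivial. Otherwise take the largest such $q$. Then $q\le n^{1/D}$ is small, and so is $n/|\cX|<K'2^{D+L}q^L$.

Run the given algorithm, and let a vertex of the root send its answer to a neighbor in one extra round. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, we may apply Lemma~\ref{lem:info}. For $i<L$, there are at most $kq^2$ vertices at depth at most $i$. Each is adjacent to at most $kq^2+k$ choice vertices and to test vertices of levels at most $i$ only. We can therefore take $C_i=(R+1)K''T^{2^i-1}$ with $K''$ small. Since $|\cY_i|=T^{2^i}$, Lemma~\ref{lem:info} shows that $R+1$ is at least
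\[
|\cX|\,T=|\cX|^{1+1/(2^L-1)}
\]
divided by a small quantity. As $n/|\cX|$ is small, the theorem follows.
\end{proof}

\subsection{The non-parameterized problem}
\begin{theorem}\label{thm:lb}
For every fixed $\alpha\ge1$, an $\alpha$-approximation of \MDS{} requires $n^{e(\alpha)}/2^{O(\log^{2/3}n)}$ CONGEST rounds, even in networks of constant diameter. A $(\frac14\log\log n)$-approximation requires $n\cdot2^{\Omega(\log^{3/4}n)}$ rounds.
\end{theorem}
\begin{proof}
In a network of diameter $O(L)$, the size of the output can be computed in $O(L)$ rounds. So an $(L+1-\eps)$-approximation solves the problem of Theorem~\ref{thm:gap} with $O(L)$ extra rounds. We take $d=\lceil\log^{1/3}n/(2^L-1)\rceil$. In both cases below this gives $D=\Theta(\log^{1/3}n)$.

For the first claim, take $L=\lfloor\alpha\rfloor$ and $\eps=L+1-\alpha$. For the second, take $L=\lceil\frac14\log\log n\rceil$ and $\eps=1$. Then $n^{1/(2^L-1)}\ge2^{(\log^{3/4}n)/2}$, while $(2L)^C\cdot O(\log^{2/3}n)=o(\log^{3/4}n)$.
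\end{proof}

\subsection{The parameterized problem}
\begin{theorem}\label{thm:lbparam}
For every fixed $\alpha\ge1$ and every $k\ge k_0(\alpha)$, an $\alpha$-approximation of \kMDS{} requires $\lfloor n^{e(\alpha)-O(1/k)}/2^{O(k^2)}\rfloor$ CONGEST rounds. The hidden constants depend only on $\alpha$.
\end{theorem}
\begin{proof}
Take $L=\lfloor\alpha\rfloor$, $\eps=(L+1-\alpha)/2$ and $d=\lfloor k/k_1(L,\eps)\rfloor$. Let $k'=k_1d$, so that $k-k_1<k'\le k$. For large enough $k$ we have $\alpha k\le(\alpha+\eps)k'=(L+1-\eps)k'$. The algorithm must then find a solution when $\OPT\le k'$ and reject when $\OPT>(L+1-\eps)k'$. Theorem~\ref{thm:gap} applies with $D=\Theta(k)$.
\end{proof}

\section{Upper Bound Warmup -- Homes and Low Degrees}
From now on, $k$ is the given parameter and $\eps\in(0,1]$. We first elect a leader and number the vertices from $1$ to $n$. This section gives two standard preparatory steps. The first finds a coarse dominating set, which we use only for communication.

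\begin{lemma}\label{lem:home}
A dominating set $B$ of size at most $2\,\OPT(\log n+1)$ can be found in $O(n\log n)$ rounds.
\end{lemma}
\begin{proof}
For $t=2^{\lfloor\log n\rfloor},\dots,2,1$, scan the vertices in order. A vertex joins $B$ if its closed neighborhood contains at least $t$ undominated vertices. Each turn takes $O(1)$ rounds, and $B$ is dominating after the last scan. When the scan for $t$ starts, every closed neighborhood has fewer than $2t$ undominated vertices. So fewer than $2t\,\OPT$ vertices are undominated, and the scan adds fewer than $2\,\OPT$ vertices.
\end{proof}

If $|B|>2k(\log n+1)$, we reject. Otherwise, every vertex $u$ chooses a \emph{home} $h(u)\in B\cap N[u]$. The second step dominates all vertices of high degree. Let
\[
\Delta=\frac{6n\ln n}{\eps k}.
\]

\begin{lemma}\label{lem:deg}
In $O(n)$ rounds we can select at most $\eps k$ vertices that, with probability at least $1-n^{-2}$, dominate every $u$ with $|N[u]|>\Delta$.
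\end{lemma}
\begin{proof}
If $\eps k<1$, then $\Delta\ge n$ and there is nothing to do. Otherwise the leader draws $\lfloor\eps k\rfloor\ge\eps k/2$ independent uniform vertices and announces them. They miss a given set of more than $\Delta$ vertices with probability at most $\exp(-\Delta\eps k/(2n))=n^{-3}$.
\end{proof}

\section{Parameterized Upper Bounds}
\subsection{One phase}
Set
\[
J=\lceil4\log n\rceil,\qquad Y=20J(2\log n+3),\qquad P=8Y/\eps=O(\eps^{-1}\log^2n).
\]

\begin{lemma}\label{lem:phase}
Let $U\subseteq V$ satisfy $|N[u]|\le\Delta$ for all $u\in U$, and let $1\le c\le2n$ be an integer. There is an algorithm that runs for
\[
O\Big(\Big(n+\frac{|U|\Delta}{c^2}\Big)\log^2n\Big)
\]
rounds and either reports failure or finds $A\subseteq V$ with $|A|\le(1+\eps)k$ and $|U\setminus N[A]|\le Pkc$. If $\OPT\le k$, it fails with probability at most $n^{-3}$.
\end{lemma}
\begin{proof}
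We describe an attempt with a fixed budget of $O((n+|U|\Delta/c^2)\log n)$ rounds. It verifies its own result, and it succeeds with probability at least $1/2$ if $\OPT\le k$. Making $\lceil3\log n\rceil$ independent attempts then proves the lemma.

\begin{enumerate}
\item \emph{Colors.} Each $u\in U$ picks a uniform color in $\{1,\dots,c\}$. Let $G_a$ be the spanning subgraph formed by all edges incident to vertices of color $a$. An edge belongs to at most two of these subgraphs, so all of them can run algorithms concurrently with a slowdown of $2$. In each $G_a$, every component builds a spanning tree and takes its smallest vertex as its name.

\item \emph{Groups.} The leader announces $J$ independent uniform colors. The \emph{signature} of a vertex lists the names of its components in these $J$ subgraphs. A \emph{group} is a class of vertices with the same signature. The signatures of the vertices of $B$ are broadcast. In each group that meets $B$, the smallest member of $B$ is the \emph{head}.

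\item \emph{Sample.} Each $u\in U$ joins a set $Q$ with probability $1/c$, independently of everything else. Each $u\in Q$ sends $N[u]$ to $h(u)$, which creates a token $(u,h(u),v)$ for every $v\in N[u]$.

\item \emph{Gathering.} For each token, its creator picks $J$ independent uniform colors. For each of these colors $a$, the token is broadcast in the creator's component of $G_a$.

\item \emph{Local solutions.} For a group $\Gamma$, let $Q_\Gamma=\{u\in Q:h(u)\in\Gamma\}$. Using the tokens it has received, the head of $\Gamma$ finds a set $A_\Gamma\subseteq V$ that minimizes
\[
|A_\Gamma|+\frac\eps Y\,\big|Q_\Gamma\setminus N[A_\Gamma]\big|.
\]
For a group without a head, $Q_\Gamma$ is empty and we put $A_\Gamma=\emptyset$. If $\sum_\Gamma|A_\Gamma|\le(1+\eps)k$, the union $A$ of these sets is broadcast and $|U\setminus N[A]|$ is computed. The attempt succeeds if this number is at most $Pkc$.
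\end{enumerate}

\emph{Running time.}
All steps except the fourth take $O(n\log n)$ rounds. By Markov's inequality, $|Q|\le20|U|/c$ except with probability $1/20$. There are then at most $20|U|\Delta/c$ tokens. By a Chernoff bound, except with probability $1/n$, each color is picked $O(J|U|\Delta/c^2+\log n)$ times. In that case Step 4 fits in the budget. If it does not finish in time, the attempt is abandoned.

\emph{The heads receive their tokens.}
Fix the coloring. Two vertices that are connected in fewer than half of the graphs $G_a$ get the same signature with probability at most $2^{-J}\le n^{-4}$. So, except with probability $n^{-2}$, any two vertices of a group are connected in at least half of the $G_a$. A token then misses the head of its creator's group with probability at most $2^{-J}$. There are at most $n^2$ tokens. Hence, except with a further probability of $n^{-2}$, each head learns $N[u]$ for all $u\in Q_\Gamma$.

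\emph{The groups nearly respect an optimal solution.}
Assume that $\OPT\le k$. Fix a minimum dominating set $S^*$ and, for each $u\in U$, a vertex $o(u)\in S^*\cap N[u]$. Call $u$ \emph{split} if $h(u)$ and $o(u)$ lie in different groups.

We bound the number of split vertices by the argument of~\cite{KKT}. Form a multigraph on $B\cup S^*$ with an edge $\{h(u),o(u)\}$ for each $u\in U$, and give this edge the color of $u$. The ends of an edge of color $a$ are connected in $G_a$ through $u$. Fix $a$ and reveal the colors of the edges one at a time. Call an edge \emph{live} if its ends are not connected by earlier edges of color $a$. A live edge receives color $a$ with probability $1/c$. This happens at most $|B|+k$ times, since it merges two components each time. So the expected number of live edges is at most $c(|B|+k)$.

If $h(u)$ and $o(u)$ are disconnected in $G_a$, then the edge of $u$ is live. Summing over the $J$ announced colors, the expected number of split vertices is at most $Jc(|B|+k)$. The expected number of split vertices in $Q$ is thus at most $J(|B|+k)\le Yk/20$. Except with probability $1/20$, at most $Yk$ vertices of $Q$ are split.

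The set $S^*\cap\Gamma$ dominates every vertex of $Q_\Gamma$ that is not split. Comparing $A_\Gamma$ with this set and summing over the groups gives
\[
\sum_\Gamma|A_\Gamma|+\frac\eps Y\sum_\Gamma\big|Q_\Gamma\setminus N[A_\Gamma]\big|\le k+\frac\eps Y\cdot Yk=(1+\eps)k.
\]
In particular, $|A|\le\sum_\Gamma|A_\Gamma|\le(1+\eps)k\le2k$ and $|Q\setminus N[A]|\le2kY/\eps=Pk/4$.

\emph{The sample is representative.}
Fix a set $A'$ of at most $2k$ vertices with $|U\setminus N[A']|>Pkc$. The binomial variable $|Q\setminus N[A']|$ has mean greater than $Pk$. By a Chernoff bound, it is at most $Pk/4$ with probability at most $\exp(-Pk/4)\le\exp(-2kY)$. There are at most $(n+1)^{2k}$ such sets, so with probability at least $99/100$ this happens for none of them. Then $A$ is not such a set, which means that $|U\setminus N[A]|\le Pkc$.

The probabilities of all the exceptional events sum to less than $1/2$.
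\end{proof}

\subsection{The algorithm for \kMDS}
\begin{theorem}\label{thm:ub}
For integers $1\le L\le\log n$ and $1\le k\le n$, and for $\eps\in(0,1]$, a $(1+\eps)L$-approximation of \kMDS{} can be computed in $O\big(L\eps^{-2}\,n\,(n/k)^{1/(2^L-1)}\log^5n\big)$ CONGEST rounds. For fixed $\alpha\ge1$, an $\alpha$-approximation of \kMDS{} can be computed in $O(k^2n^{e(\alpha)}\log^5n)$ rounds.
\end{theorem}
\begin{proof}
Compute the homes, and put the vertices selected by Lemma~\ref{lem:deg} in the output. Let $U$ always denote the set of vertices not dominated by the current output. Reject if some $u\in U$ has $|N[u]|>\Delta$.

Let $T=(n/k)^{1/(2^L-1)}\ge1$. We run phases $j=L,L-1,\dots,1$ and maintain that, at the start of phase $j$,
\[
|U|\le2Pk\,T^{2^j-1}.
\]
This holds for $j=L$ because $kT^{2^L-1}=n$.

In phase $j\ge2$, apply Lemma~\ref{lem:phase} with $c=\lceil T^{2^{j-1}-1}\rceil$. Reject if it fails, and otherwise add $A$ to the output. At most $Pkc\le2PkT^{2^{j-1}-1}$ vertices remain undominated, as required. Since $c^2\ge T^{2^j-2}$,
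\[
\frac{|U|\Delta}{c^2}\le2Pk\Delta T=O(\eps^{-2}nT\log^3n).
\]
The phase therefore takes $O(\eps^{-2}nT\log^5n)$ rounds.

In phase $1$, send the closed neighborhoods of all vertices of $U$ to the leader. This requires at most $|U|\Delta\le2Pk\Delta T$ messages, so it fits in the same bound. The leader finds a smallest set that dominates $U$. It adds this set to the output if its size is at most $k$, and rejects otherwise.

Any output is a dominating set of size at most $\eps k+(L-1)(1+\eps)k+k=(1+\eps)Lk$. If $\OPT\le k$, the probability of rejection is at most $n^{-2}+Ln^{-3}\le1/n$. This proves the first claim.

For the second, take $L=\lfloor\alpha\rfloor$ and $\eps=1/(Lk+1)$. The size of the output is an integer smaller than $Lk+1$, and so is at most $\alpha k$.
\end{proof}

\section{Faster Algorithms for the Non-Parameterized Problem}
As in~\cite{BKS}, we remove the parameter by searching for it.

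\begin{lemma}\label{lem:search}
For an integer $1\le L\le\log n$ and $\eps\in(0,1]$, a $(1+\eps)^2L$-approximation of \MDS{} can be computed in $O\big(L\eps^{-3}n^{1+1/(2^L-1)}\log^6n\big)$ CONGEST rounds.
\end{lemma}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:ub} for each of the $O(\eps^{-1}\log n)$ distinct values $k=\min\{n,\lfloor(1+\eps)^i\rfloor\}$, $i\ge0$. Return the smallest dominating set found, or $V$ if every run rejects. One of these values satisfies $\OPT\le k\le(1+\eps)\OPT$, and its run succeeds with probability at least $1-1/n$.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed non-integer $\alpha>1$, the randomized CONGEST complexity of $\alpha$-approximating \MDS{} is $n^{e(\alpha)\pm o(1)}$. A ratio of $\log\log n+3$ is achievable in $O(n\log^7n)$ rounds, whereas a ratio of $\frac14\log\log n$ is not achievable in $n\,\mathrm{polylog}\,n$ rounds.
\end{theorem}
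\begin{proof}
Both lower bounds are in Theorem~\ref{thm:lb}. For the first upper bound, apply Lemma~\ref{lem:search} with $L=\lfloor\alpha\rfloor$ and a constant $\eps>0$ such that $(1+\eps)^2L\le\alpha$. For the second, take $L=\lceil\log(\log n+1)\rceil$ and $\eps=1/(3L)$. Then $n^{1/(2^L-1)}\le2$, the ratio is at most $L+1\le\log\log n+3$, and the number of rounds is $O(L^4n\log^6n)$.
\end{proof}

Finally, when the optimum is small we can meet an integer ratio exactly, without knowing the optimum in advance.

\begin{corollary}\label{cor:opt}
For every fixed integer $L\ge1$ there is a CONGEST algorithm that, with probability at least $1-1/n$, computes an $L$-approximation of \MDS{} in $O(\OPT^3\,n^{e(L)}\log^5n)$ rounds.
\end{corollary}
\begin{proof}
Run the $L$-approximation for \kMDS{} of Theorem~\ref{thm:ub} with $k=1,2,\dots$, and stop at the first run that does not reject. With probability at least $1-1/n$ this happens for some $k\le\OPT$, and the output then has size at most $L\cdot\OPT$. Summing the running times gives the bound.
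\end{proof}

\end{document}
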